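# Dimension-Free Inequalities for the Mean Integrated Squared Error of Kernel Estimators of Log-Concave Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every log-concave density, the smallest MISE attainable with a nonrandom kernel that is a probability density is determined up to an absolute factor. The factor does not depend on the density, the dimension or the sample size, and no smoothness is assumed. Up to such a factor, this error is attained by the normal kernel with a bandwidth matrix depending on the density; this is false without log-concavity. For the uniform distribution on a convex body, the order of the error is expressed through the volume of the polar projection body.

*Key words:* Density estimation, bandwidth matrix, mean integrated squared error, log-concave density, optimal kernel, Brascamp–Lieb inequality

## 1. Introduction

Two conclusions are commonly drawn from the asymptotic approximation (AMISE) to the mean integrated squared error (MISE) of a kernel estimator. First, the best error of a nonnegative kernel is given by a simple functional of the density. Second, the shape of the kernel matters little once the bandwidth is well chosen (Epanechnikov, 1969; Wand and Jones, 1995). Both are derived for a fixed smooth density, in a fixed dimension $d$, as the sample size $n$ tends to infinity.

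For finite $n$, AMISE can greatly overstate the error (Marron and Wand, 1992). Finite-sample upper bounds were obtained for $d=1$ by Glad et al. (2007) and Hjort and Ushakov (1999). Ushakov and Ushakov (2009) treated arbitrary bandwidth matrices and proved that MISE is smaller than AMISE in every dimension. Upper bounds, however, cannot show whether the two conclusions hold for the actual error. That requires a matching lower bound for all nonnegative kernels at once.

For kernels of arbitrary sign, Watson and Leadbetter (1963) found the exact optimum by minimizing at each frequency separately. This is impossible under the constraint of nonnegativity. For univariate densities with jumps or corners there are asymptotic results (van Eeden, 1985; Cline and Hart, 1991). Results for log-concave densities (Kim and Samworth, 2016; De et al., 2018) and for growing dimension (McDonald, 2017) concern the worst case over a class, rather than the error at a given density.

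In this work both conclusions are proved for the actual MISE, up to absolute constants, for every log-concave density $f$ and all $n$ and $d$. The best error of a kernel that is a probability density has the order of the smallest $\varepsilon$ such that

$$n\varepsilon\cdot\mathrm{vol}\Big\{z:\int[f(x+z)-2f(x)+f(x-z)]^2dx\le\varepsilon\Big\}\ge1 .$$

No such kernel, however irregular, improves on the best normal kernel by more than an absolute factor. Densities with jumps, for which the usual AMISE does not exist, are included.

The lower bound resembles the strong converse inequalities of Ditzian and Ivanov (1993), but here the constant must be uniform over kernels and dimensions. The main step is to show that, for log-concave $f$, the arithmetic mean of $f(x+z)$ and $f(x-z)$ in the bias can be replaced by their harmonic mean. This removes all cancellation. The step is a two-directional, finite-difference relative of the inequality $\int f'^4/f^2\le 9\int f''^2$ (cf. Lions and Villani, 1995). We then apply the Brascamp–Lieb inequality in an extremal linear position. That idea is due to Ball (1991), and was used for projection bodies by Giannopoulos and Papadimitrakis (1999).

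## 2. Main result

Let $X_1,\dots,X_n$ be a sample from a density $f$ on $R^d$. We write $|A|$ for the determinant, $\|x\|$ for the Euclidean norm, $\mathrm{vol}$ for Lebesgue measure, and $R(g)=\int g^2$. Put

$$f_n(x;K)=\frac1n\sum_{j=1}^nK(x-X_j),\qquad \mathrm{MISE}_n(K)=\mathrm E\int[f_n(x;K)-f(x)]^2dx .$$

The bandwidth is thus a part of $K$. The usual estimator with bandwidth matrix $H$ corresponds to $K_H(x)=|H|^{-1/2}K(H^{-1/2}x)$. The centred normal density with covariance matrix $H$ is denoted by $N_H$. We use two conditions.

(i) $f=e^{-V}$, where $V:R^d\to(-\infty,\infty]$ is convex and lower semicontinuous. Such a density is bounded, so $R(f)<\infty$.

(ii) $K$ is a nonrandom square integrable probability density.

A *kernel* is any function satisfying (ii); symmetry and moments are not required. The letters $C,c$ denote positive absolute constants, which may change from line to line unless they are numbered. The notation $a\asymp b$ means $ca\le b\le Ca$. Define

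$$\mathrm{MISE}_n^*=\inf_K\mathrm{MISE}_n(K),\qquad \Delta(z)=\int[f(x+z)-2f(x)+f(x-z)]^2dx,$$

$$\varepsilon_n(f)=\inf\big\{\varepsilon>0:\ n\varepsilon\cdot\mathrm{vol}\{z:\Delta(z)\le\varepsilon\}\ge1\big\}.$$

**Theorem 1.** *Suppose that* (i) *holds.*

(a) *For every kernel $K$ there is a positive definite matrix $H$, depending on $f$ and $K$, such that*

$$R(N_H)\le R(K),\qquad R(N_H*f-f)\le C\,R(K*f-f),\tag{1}$$

*and $\mathrm{MISE}_n(N_H)\le C\,\mathrm{MISE}_n(K)$ for all $n$.*

(b) *For all $n$,*

$$c\,\varepsilon_n(f)\le\mathrm{MISE}_n^*\le\tfrac54\,\varepsilon_n(f).\tag{2}$$

The proof is divided into several lemmas. Let $\varphi$ and $\psi$ be the characteristic functions of $f$ and $K$, and let $\xi$ be a random vector with density $|\varphi|^2/((2\pi)^dR(f))$. Put

$$B(K)=\frac{R(K*f-f)}{R(f)}=\mathrm E|1-\psi(\xi)|^2,\qquad g(z)=\frac{\int f(x)f(x+z)dx}{R(f)}=\mathrm E\cos\xi^Tz .$$

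The decomposition into squared bias and variance is

$$\mathrm{MISE}_n(K)=R(f)B(K)+\frac1n\big[R(K)-R(f)\,\mathrm E|\psi(\xi)|^2\big].\tag{3}$$

An invertible linear change of coordinates, applied to both $f$ and $K$, preserves (i) and $B(K)$. It multiplies $R(f)$, $R(K)$, $\mathrm{MISE}_n(K)$ and $\varepsilon_n(f)$ by the same number.

**Lemma 1.** *For every square integrable density $f$ and every kernel $K$,*

$$\max\Big\{R(f)B(K),\frac{R(K)}{30n}\Big\}\le\mathrm{MISE}_n(K)\le R(f)B(K)+\frac{R(K)}n .$$

**Proof.** Only the bound $R(K)/(30n)$ needs proof. Assume $R(f)=1$, so that $0\le g\le1$ and $\int g=1$. By (3) and the Cauchy–Schwarz inequality,

$$n\,\mathrm{MISE}_n(K)\ge\mathrm{MISE}_1(K)=1-2\int Kg+R(K)\ge(1-R(g))R(K).$$

Let $A=\{g\ge0.9\}$. Since $1-g(2z)\le4(1-g(z))$, we have $g\ge0.6$ on $2A$. Also $\mathrm{vol}(2A\setminus A)\ge\mathrm{vol}A$. Hence $1.5\,\mathrm{vol}A\le1$, and

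$$1-R(g)=\int g(1-g)\ge0.1(1-\mathrm{vol}A)\ge\frac1{30}.\qquad\square$$

The next lemma concerns four numbers $a_1,\dots,a_4\ge0$ placed at the corners of a square. In it, $\sum$ denotes summation over the triples

$$(s,t,t')=(a_1,a_2,a_3),\ (a_2,a_1,a_4),\ (a_3,a_4,a_1),\ (a_4,a_3,a_2),$$

each consisting of a corner and its horizontal and vertical neighbours. With the convention $0/0=0$, put $\rho(s,t)=(s-t)/(s+t)$, and abbreviate $\rho=\rho(s,t)$, $\rho'=\rho(s,t')$. Let

$$u=a_1-a_2+a_3-a_4,\qquad v=a_1+a_2-a_3-a_4,$$

$$\delta=a_1-a_2-a_3+a_4,\qquad w=\frac{uv}{a_1+a_2+a_3+a_4}.$$

**Lemma 2.** *We have*

$$\tfrac12\delta^2-9w^2\le4\sum s^2\rho\rho'\le11\delta^2-\tfrac14w^2,\tag{4}$$

$$\sum s^2\rho^2\rho'^2+\Big|\sum s^2\rho\rho'^2\Big|+\Big|\sum s^2\rho^2\rho'\Big|\le C(\delta^2+w^2).\tag{5}$$

**Proof.** By continuity and homogeneity, assume that the $a_i$ are positive with sum 1. Put $\rho_{ij}=\rho(a_i,a_j)$ and $A_{ij}=(a_i-a_j)\rho_{ij}$. Then $2a_i\rho_{ij}=a_i-a_j+A_{ij}$, and multiplying out gives

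$$\Gamma:=4\sum s^2\rho\rho'=\delta^2+v(A_{12}-A_{34})+u(A_{13}-A_{24})+(A_{12}+A_{34})(A_{13}+A_{24}).$$

Since $A_{12}=(u+\delta)^2/(2+2v)$ and $A_{34}=(u-\delta)^2/(2-2v)$,

$$A_{12}+A_{34}=u^2+\frac{(\delta-w)^2}{1-v^2},\qquad A_{12}-A_{34}=2u\delta-v(A_{12}+A_{34}).\tag{6}$$

The same formulas hold for $A_{13},A_{24}$ with $u$ and $v$ interchanged. Substitution yields

$$\Gamma=\delta^2+4w\delta-w^2+\tau(\delta-w)^2,\qquad\tau=\frac{(\delta-w)^2}{(1-u^2)(1-v^2)}.$$

Here $0\le\tau\le1$, because $\tau$ is the squared correlation of two random signs with joint probabilities $a_i$. The left inequality in (4) follows from $\tau\ge0$.

For the right inequality, reflect the square if necessary so that $u,v\ge0$. If $|\delta|>w$, then $\Gamma\le2\delta^2+2w\delta\le4\delta^2$, which suffices. Let $|\delta|\le w$. From $4a_4=1-u-v+\delta\ge0$ we get $w-\delta\le(1-u)(1-v)$. Also $0\le w-\delta\le2uv$. Therefore

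$$\tau\le\frac{2uv}{(1+u)(1+v)}\le\frac12,\qquad \Gamma\le\tfrac32\delta^2+3w\delta-\tfrac12w^2\le11\delta^2-\tfrac14w^2 .$$

To prove (5), we first show that at each corner

$$s|\rho\rho'|\le|w|+3|\delta|.\tag{7}$$

By symmetry it is enough to take $s=a_1$, with no assumption on the signs of $u,v$. If $a_1+a_2+a_3\ge1/3$, then $(a_1+a_2)(a_1+a_3)\ge a_1/3$. The left side of (7) is then at most $\frac34|u+\delta||v+\delta|\le|w|+3|\delta|$. Otherwise $\delta>1/3>a_1$. This proves (7) and bounds the first sum in (5).

The second sum equals

$$\rho_{12}(a_1^2\rho_{13}^2-a_2^2\rho_{24}^2)+\rho_{34}(a_3^2\rho_{13}^2-a_4^2\rho_{24}^2).$$

Factor the two differences of squares. By (7), the factors $\rho_{12}(a_1\rho_{13}+a_2\rho_{24})$ and $\rho_{34}(a_3\rho_{13}+a_4\rho_{24})$ are at most $2|w|+6|\delta|$ in modulus. The remaining factors are $\frac12[\delta\pm(A_{13}-A_{24})]$. Since

$$A_{13}+A_{24}\le|a_1-a_3|+|a_2-a_4|=\max(|v|,|\delta|),$$

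the analogue of (6) gives $|A_{13}-A_{24}|\le|w|+3|\delta|$. This bounds the second sum, and the third is symmetric to it. $\square$

Under (i), put

$$V_z(x)=\log\frac{e^{V(x+z)}+e^{V(x-z)}}2,\qquad h_z(x)=e^{-V_z(x)}.$$

Thus $h_z(x)$ is the harmonic mean of $f(x+z)$ and $f(x-z)$. The function $V_z(x)$ is jointly convex in $(x,z)$ and even in $z$. Hence

$$0\le h_z\le h_{\lambda z}\le f,\qquad0\le\lambda\le1.\tag{8}$$

Define

$$q(z,z')=\mathrm E(1-\cos\xi^Tz)(1-\cos\xi^Tz'),\qquad G(z,z')=\frac1{R(f)}\int(f-h_z)(f-h_{z'}).$$

Note that $\Delta(z)=4R(f)q(z,z)$.

**Lemma 3.** *Under* (i), *$q(z,z')\asymp G(z,z')$ for all $z,z'$. If $G(z,z')\le1/2$, then*

$$G(\lambda z,\lambda z')\le2\lambda\,G(z,z'),\qquad0<\lambda\le1.\tag{9}$$

**Proof.** Put $\rho_\pm=\rho(f(x),f(x\pm z))$, $k=\rho_++\rho_-$ and $l=\rho_+^2+\rho_-^2$. Define $k',l'$ in the same way with $z'$. Where $f(x)>0$, we have $k\ge0$, because $f(x)^2\ge f(x+z)f(x-z)$. At these points

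$$1-\frac{h_z}f=\frac y{1+y},\qquad y=k+\frac{\rho_+^2}{1-\rho_+}+\frac{\rho_-^2}{1-\rho_-}\in[0,\infty].$$

Now $y\ge(k+l)/2$ and $k+l\le4$. Moreover, either both $\rho_\pm\le1/2$, in which case $y\le k+2l$, or $l>1/4$. Thus $(k+l)/6\le1-h_z/f\le4(k+l)$, and

$$R(f)G(z,z')\asymp\int f^2(k+l)(k'+l').\tag{10}$$

Apply Lemma 2 to the numbers $f(x),f(x+z),f(x+z'),f(x+z+z')$, and integrate in $x$. By the Plancherel formula, $\int\delta^2=4R(f)q(z,z')$. Translating each corner to $x$ gives

$$\int\sum s^2\rho\rho'=\int f^2kk'\ge0 .$$

In the same way, the three sums in (5) have integrals $\int f^2ll'$, $\int f^2kl'$ and $\int f^2lk'$. The right inequality in (4) gives

$$4\int f^2kk'+\frac14\int w^2\le11\int\delta^2 .$$

Both terms on the left are nonnegative. Together with (5) and (10), this proves $G\le Cq$.

The left inequality in (4) gives $\int\delta^2\le8\int f^2kk'+18\int w^2$. To prove $q\le CG$, it therefore suffices to show that $\int w^2\le C\int W$, where $W=f^2ll'$. We have

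$$|w|\le\sum J(s,t,t'),\qquad J(s,t,t')=\frac{|s-t||s-t'|}{s+t+t'}.$$

Since $W$ does not depend on the signs of $z,z'$, it is enough to treat $s=f(x)$, $t=f(x+z)$, $t'=f(x+z')$.

If $\min(t,t')\le2s$, then $J\le3s|\rho\rho'|$, so $J^2\le9W(x)$. Suppose that $t,t'>2s$. Then $J\le\min(t,t')$. By log-concavity, one of $f(x+z-z')$ and $f(x-z+z')$ is at most $s$. If it is the first, then $f$ falls below $t/2$ when we move from $x+z$ by $-z$ or by $-z'$. Hence $l,l'\ge1/9$ at $x+z$, and $W(x+z)\ge t^2/81$. The other case is symmetric. In all cases

$$J^2\le9W(x)+81W(x+z)+81W(x+z'),$$

and integration completes the proof of $q\asymp G$.

For (9), let $\mu$ be the probability measure with density $e^{-y-y'}/R(f)$ on the convex set

$$\mathcal A_0=\{(x,y,y')\in R^{d+2}:\ y\ge V(x),\ y'\ge V(x)\}.$$

Let $\mathcal A_\lambda$ be the part of $\mathcal A_0$ where $y\ge V_{\lambda z}(x)$ or $y'\ge V_{\lambda z'}(x)$. Integration in $y,y'$ shows that $\mu(\mathcal A_\lambda)=1-G(\lambda z,\lambda z')$. Joint convexity of $V_z(x)$ gives $\lambda\mathcal A_1+(1-\lambda)\mathcal A_0\subset\mathcal A_\lambda$.

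By the Prékopa–Leindler inequality (Prékopa, 1973), a measure with a log-concave density satisfies $\mu(A'')\ge\mu(A)^\lambda\mu(A')^{1-\lambda}$ for any Borel sets with $A''\supset\lambda A+(1-\lambda)A'$. Hence

$$1-G(\lambda z,\lambda z')\ge(1-G(z,z'))^\lambda\ge1-2\lambda G(z,z').\qquad\square$$

**Lemma 4.** *There is an absolute constant $c_0\in(0,1)$ with the following property. If* (i) *holds and $B(K)\le c_0$, then there is a set $\Omega$ with $\int_\Omega K\ge1/2$ such that the functions*

$$F_\lambda(t)=\int_\Omega\min\{1,(\lambda t^Tz)^2\}K(z)dz$$

*satisfy $\mathrm EF_\lambda(\xi)^2\le C\lambda B(K)$ for $0<\lambda\le1$.*

**Proof.** Let $\Omega=\{z:G(z,z)\le1/2\}$. By Lemma 3,

$$\int G(z,z)K(z)dz\le C\int q(z,z)K(z)dz\le2C\,\mathrm E(1-\mathrm{Re}\,\psi(\xi))\le2C\sqrt{B(K)}.$$

So $\int_\Omega K\ge1/2$ if $c_0$ is small enough. For $z,z'\in\Omega$, the Cauchy–Schwarz inequality gives $G(z,z')\le1/2$. Using $\int_0^1(1-\cos us)du\ge\frac17\min(1,s^2)$, then Lemma 3 and (8), we obtain

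$$\begin{aligned}\mathrm E\big[\min\{1,(\lambda\xi^Tz)^2\}\min\{1,(\lambda\xi^Tz')^2\}\big]&\le49\int_0^1\!\!\int_0^1q(u\lambda z,u'\lambda z')\,du\,du'\\&\le CG(\lambda z,\lambda z')\le C\lambda\,q(z,z').\end{aligned}$$

Integrate against $K(z)K(z')$ over $\Omega\times\Omega$. The result follows because $q\ge0$ and

$$\iint q(z,z')K(z)K(z')\,dz\,dz'=\mathrm E(1-\mathrm{Re}\,\psi(\xi))^2\le B(K).\qquad\square\tag{11}$$

From now on $S=\|\xi\|^2$.

**Lemma 5.** *Suppose that* (i) *holds and that a function $\chi\ge0$ satisfies*

$$\mathrm E\,\chi(S)\xi\xi^T=\frac\kappa dI,\quad\kappa>0,\qquad U^2:=\mathrm E(1+S)^2\chi(S)^2<\infty .$$

*Then every kernel with $B(K)\le\min(c_0,\kappa^2/U^2)$ has $R(K)\ge c_1^d$, where $c_1\in(0,1)$ is absolute.*

**Proof.** Let $\nu$ be the distribution of $\xi/\|\xi\|$ under the probability weight $S\chi(S)/\kappa$. Then $\int\theta\theta^Td\nu(\theta)=I/d$. Let $p(\theta,y)$ be the integral of $K$ over $\{z\in\Omega:|\theta^Tz|\ge y\}$. For $y\ge1$,

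$$F_{1/y}(t)\ge\min(1,\|t\|^2)\,p(t/\|t\|,y).$$

Since $S\le(1+S)\min(1,S)$, Lemma 4 gives

$$\int p(\theta,y)d\nu(\theta)\le\frac1\kappa\mathrm E\big[(1+S)\chi(S)F_{1/y}(\xi)\big]\le\frac U\kappa\sqrt{\frac{CB(K)}y}\le\frac C{\sqrt y}.$$

Put $\ell(z)=\int\log(1+|\theta^Tz|)d\nu(\theta)$. It follows that

$$\int_\Omega\ell K=\int_0^\infty\!\!\int p(\theta,y)\,d\nu(\theta)\frac{dy}{1+y}\le C_1 .$$

By Markov's inequality, the set $A=\{\ell\le4C_1\}$ has $\int_AK\ge1/4$.

The geometric Brascamp–Lieb inequality (Brascamp and Lieb, 1976; Ball, 1991) states the following. If unit vectors $\theta_i$ and weights $\gamma_i>0$ satisfy $\sum\gamma_i\theta_i\theta_i^T=I$, then for every integrable $h\ge0$ on the line,

$$\int_{R^d}\prod_ih(\theta_i^Tz)^{\gamma_i}dz\le\Big(\int h\Big)^d .$$

With $h(s)=(1+|s|)^{-2}$, this gives $\int e^{-2d\ell}\le2^d$ when $\nu$ has finite support. In general, partition the sphere into small cells. By Carathéodory's theorem, $\nu$ can be replaced on each cell by a finitely supported measure on its closure with the same second moments. Refining the partition and applying Fatou's lemma gives the same bound.

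Hence $\mathrm{vol}A\le(2e^{8C_1})^d$. Finally, $1/16\le(\int_AK)^2\le R(K)\,\mathrm{vol}A$. $\square$

**Proof of Theorem 1.** Put $b(s)=(1-e^{-s/2})^2$ and $\beta(H)=B(N_H)=\mathrm Eb(\xi^TH\xi)$. We use the elementary relations $b(s)\asymp\min(1,s^2)$ and

$$2e^{-s/2}b(s)\le sb'(s)\le2b(s),\qquad(1+s)b'(s)\le2\sqrt{b(s)},\tag{12}$$

$$\beta(\Lambda H)\le\Lambda^2\beta(H),\qquad\Lambda\ge1.\tag{13}$$

First we show that, for an absolute $c_2\in(0,1)$,

$$\mathrm E\,Sb'(S)\ge c_2\beta(I)\quad\text{whenever}\quad\beta(I)\le c_0.\tag{14}$$

Apply Lemma 4 to $N_I$. A standard normal variable exceeds $1/4$ in modulus with probability greater than $3/4$. Therefore $F_\lambda(t)\ge1/64$ for $\|t\|\ge1/\lambda$, and so $\mathrm P(S\ge\lambda^{-2})\le C\lambda\beta(I)$. Fix an absolute $\lambda$ for which this bound is at most $\beta(I)/2$. Then $\mathrm E[b(S);S<\lambda^{-2}]\ge\beta(I)/2$, and (14) follows from (12).

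(a) Put $\alpha=4B(K)/c_2^2$. This is positive, since $\psi(t)\ne1$ for $t\neq0$. If $\alpha>c_0$, then (1) holds for every sufficiently large multiple of $I$, because $\beta\le1$.

Let $\alpha\le c_0$, and consider the nonnegative definite matrices with $\beta(H)\le\alpha$. This set is closed and contains small multiples of $I$. It is also bounded. Indeed, if the largest eigenvalues of $H_j$ tend to infinity and the corresponding unit eigenvectors converge, then $\xi^TH_j\xi\to\infty$ almost surely, so $\beta(H_j)\to1$.

Choose a matrix of largest determinant in this set, and change coordinates so that it becomes $I$. Then $\beta(I)=\alpha$. The function $\beta$ is continuously differentiable near $I$, and its gradient at $I$ is $\mathrm Eb'(S)\xi\xi^T\ne0$. By the Lagrange multiplier rule,

$$\mathrm E\,b'(S)\xi\xi^T=\frac\kappa dI,\qquad\kappa=\mathrm E\,Sb'(S).$$

Take $\chi=b'$ in Lemma 5. By (14) and (12), $\kappa\ge c_2\alpha$ and $U^2\le4\alpha$. Thus $\kappa^2/U^2\ge B(K)$, and also $B(K)\le\alpha\le c_0$. Consequently $R(K)\ge c_1^d$. The matrix $H=c_1^{-2}I$ satisfies

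$$R(N_H)=(4\pi)^{-d/2}c_1^d\le R(K),\qquad\beta(H)\le c_1^{-4}\alpha .$$

This is (1). The comparison of MISE follows from Lemma 1.

(b) Let $\varepsilon>\varepsilon_n(f)$, and let $K$ be uniform on a symmetric subset of $\{\Delta\le\varepsilon\}$ of volume $1/(n\varepsilon)$. Symmetry and Jensen's inequality give $R(K*f-f)\le\frac14\int\Delta K\le\varepsilon/4$. Also $R(K)/n=\varepsilon$. This proves the upper bound.

Conversely, let $K$ be any kernel, put $m=\mathrm{MISE}_n(K)$, and take $H$ from (1). Then

$$\int\Delta(z)N_H(z)dz\le4R(f)\,\mathrm E\min\{4,\tfrac34(\xi^TH\xi)^2\}\le CR(f)\beta(H)\le C_2m .$$

The set $\{\Delta\le2C_2m\}$ therefore carries at least half the mass of $N_H$. By the Cauchy–Schwarz inequality, (1) and Lemma 1, its volume is at least $1/(4R(N_H))\ge1/(120nm)$. Hence $\varepsilon_n(f)\le\max(2C_2,120)\,m$. $\square$

## 3. Some special cases

We begin with symmetric kernels. For these, the MISE of each individual kernel has a two-sided bound. Moreover, the normal kernel in Theorem 1 can be replaced by other standard kernels.

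**Theorem 2.** *Suppose that* (i) *and* (ii) *hold and $K(x)=K(-x)$. Then*

$$\mathrm{MISE}_n(K)\asymp\int\Big[f(x)-\int h_z(x)K(z)dz\Big]^2dx+\frac{R(K)}n .\tag{15}$$

*If, in addition, $K$ has a finite covariance matrix $\Sigma$ and $L=(R(K)|\Sigma|^{1/2})^{1/d}$, then*

$$\inf_H\mathrm{MISE}_n(K_H)\le C(1+L^4)\,\mathrm{MISE}_n^*.\tag{16}$$

**Proof.** For symmetric $K$ there is equality in (11), so (15) follows from Lemmas 1 and 3.

Let $A$ be positive definite and $\Lambda=\max(1,4\pi L^2)$. The equation $H^{1/2}\Sigma H^{1/2}=\Lambda A$ has a positive definite solution $H$, and

$$R(K_H)=L^d|\Lambda A|^{-1/2}\le R(N_A).$$

As in Ushakov and Ushakov (2009), we bound the characteristic function through the covariance matrix:

$$0\le1-\psi(H^{1/2}t)\le\min(2,\tfrac12\Lambda t^TAt).$$

Hence $B(K_H)\le C\Lambda^2\beta(A)$. Lemma 1 gives $\mathrm{MISE}_n(K_H)\le C\Lambda^2\mathrm{MISE}_n(N_A)$, and Theorem 1(a) gives (16). $\square$

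For a product of copies of one univariate kernel, $L$ does not depend on $d$. For log-concave $K$, the solution of the slicing problem (Klartag and Lehec, 2025) states that $(|\Sigma|^{1/2}\sup K)^{1/d}\le C$. Since $R(K)\le\sup K$, inequality (16) holds with one absolute constant for all symmetric log-concave kernels.

MISE can have several local minima (Marron and Wand, 1992). The proof of Theorem 1 used only a first order condition, and this leads to the following statement.

**Theorem 3.** *Suppose that* (i) *holds, and put $c_3=\min(c_0,1/256)$. Let $H$ be a stationary point of $\mathrm{MISE}_n(N_H)$ on the set of positive definite matrices, and let $\mathrm{MISE}_n(N_H)\le c_3R(f)$. Then*

$$\mathrm{MISE}_n(N_H)\le C\,\mathrm{MISE}_n^*.$$

**Proof.** Change coordinates so that $H=I$. Put $\beta=\beta(I)\le c_3$ and $r=R(N_I)/R(f)$. The variance term in (3) is nonnegative, so $r\ge(1-\sqrt\beta)^2\ge1/2$. Differentiation of (3) gives

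$$\mathrm E\,\chi(S)\xi\xi^T=\frac\kappa dI,\qquad\chi(s)=b'(s)+\frac{e^{-s}}n,\qquad\kappa=\frac{dr}{2n}.$$

In particular $1/n\le4\kappa$. From (12), (14) and $se^{-s}\le2\sqrt{b(s)}$,

$$c_2\beta\le\kappa\le2\beta+\frac{2\sqrt\beta}n\le2\beta+\frac\kappa2 .$$

Thus $\kappa\le4\beta$. It follows that $\mathrm{MISE}_n(N_I)\le9\beta R(f)$ and $U\le2\sqrt\beta+1/n\le3\sqrt\beta$.

Let $K$ be any kernel. Let $H_1$ be the matrix given for it by (1), and let $K'$ be the normal kernel with covariance matrix $4c_1^{-2}H_1$. By (13) and Lemma 1,

$$R(f)B(K')\le C\,\mathrm{MISE}_n(K),\qquad R(K')\le30n(c_1/2)^d\,\mathrm{MISE}_n(K).$$

If $B(K')>c_2^2\beta/9$, the first inequality gives $\beta R(f)\le C\,\mathrm{MISE}_n(K)$. Otherwise Lemma 5 yields

$$R(K')\ge c_1^d\ge c_1^dR(N_I)=c_1^d\,\frac{2n\kappa}d\,R(f)\ge c_1^d\,\frac{2nc_2\beta}d\,R(f).$$

The second inequality then gives the same conclusion, since $d\le2^d$. $\square$

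Next let $f$ be uniform on a convex body $D$. Let $p_D(z)$ be $\|z\|$ times the $(d-1)$-dimensional volume of the projection of $D$ on $z^\perp$; for $d=1$, put $p_D(z)=|z|$. This function is a norm, and its unit ball is the *polar projection body* of $D$. The number

$$P(D)=(\mathrm{vol}D)^{d-1}\,\mathrm{vol}\{z:p_D(z)\le1\}$$

is affine invariant.

**Theorem 4.** *If $f$ is uniform on a convex body $D\subset R^d$, then*

$$\frac{\mathrm{MISE}_n^*}{R(f)}\asymp\min\big\{1,(nP(D))^{-1/(d+1)}\big\}.$$

**Proof.** The quantity $\varepsilon_n$ is monotone in the function $\Delta$. Multiplying $\Delta$ by $\Lambda\ge1$ multiplies $\varepsilon_n$ by at most $\Lambda$. Theorem 1(b) therefore gives the following rule for log-concave $f$. If $\Delta(z)\asymp R(f)\min\{1,Q(z)\}$, and $R(f)\,\mathrm{vol}\{Q\le\varepsilon\}=a\varepsilon^\gamma$ for all $\varepsilon>0$, then

$$\mathrm{MISE}_n^*/R(f)\asymp\min\{1,(na)^{-1/(\gamma+1)}\}.\tag{17}$$

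Assume $\mathrm{vol}D=1$. Then $h_z$ is the indicator of $(D+z)\cap(D-z)$, so Lemma 3 gives $\Delta(z)\asymp G(z,z)=1-g(2z)$.

We now use the known relation between $g$ and $p_D$ (see Schmuckenschläger, 1992). The number $1-g(z)$ is the integral, over the projection of $D$ on $z^\perp$, of the minimum of $\|z\|$ and the chord length. Hence $1-g(z)\le p_D(z)$, and $(1-g(\lambda z))/\lambda\to p_D(z)$ as $\lambda\downarrow0$. The function $g$ is log-concave, being a convolution of log-concave functions. Thus $g(z)\le g(\lambda z)^{1/\lambda}\to e^{-p_D(z)}$. So $\Delta(z)\asymp\min\{1,p_D(z)\}$, and (17) applies with $a=P(D)$ and $\gamma=d$. $\square$

Let $\omega_d$ be the volume of the unit ball. The inequalities of Zhang (1991) and Petty (1971) state that

$$\binom{2d}{d}d^{-d}\le P(D)\le(\omega_d/\omega_{d-1})^d,$$

with equality for simplices on the left and ellipsoids on the right. Since $\omega_d/\omega_{d-1}\asymp d^{-1/2}$, we obtain the following.

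**Corollary.** *Let $f$ be uniform on a convex body, and let $0<\varepsilon\le c$. The least $n$ with $\mathrm{MISE}_n^*\le\varepsilon R(f)$ satisfies*

$$(c\sqrt d/\varepsilon)^{d+1}\le n\le(Cd/\varepsilon)^{d+1}.$$

*Up to the values of $c$ and $C$, the left bound is attained by ellipsoids and the right bound by simplices.*

Finally, no log-concave density is essentially harder than the uniform density on a simplex.

**Theorem 5.** *Under* (i), $\ \mathrm{MISE}_n^*\le10\,R(f)\min\{1,(d!/n)^{1/(d+1)}\}$.

**Proof.** Assume $R(f)=1$. Then $\Delta\le8(1-g)\le8$, so $\varepsilon_n(f)\le8$. Suppose that $\alpha=(d!/n)^{1/(d+1)}\le1$, and let $A=\{g\ge e^{-\alpha}\}$. By log-concavity of $g$, we have $\{g\ge e^{-s}\}\subset(s/\alpha)A$ for $s\ge\alpha$. Hence

$$1=\int_0^\infty e^{-s}\,\mathrm{vol}\{g\ge e^{-s}\}\,ds\le(1+d!\,\alpha^{-d})\,\mathrm{vol}A\le2n\alpha\,\mathrm{vol}A .$$

On $A$ we have $\Delta\le8\alpha$. Thus $\varepsilon_n(f)\le8\alpha$, and (2) completes the proof. $\square$

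## 4. Examples

**#1. Ball and cube.** For the ball, Theorem 4 gives

$$\mathrm{MISE}_n^*/R(f)\asymp\min\{1,\sqrt d\,n^{-1/(d+1)}\}.$$

For the unit cube, $p_D(z)=\|z\|_1$ and $P(D)=2^d/d!$, so

$$\mathrm{MISE}_n^*/R(f)\asymp\min\{1,d\,n^{-1/(d+1)}\}.$$

The rates in $n$ agree, but for large $n$ the relative errors differ by a factor of order $\sqrt d$. The cube also shows that Theorem 5 is sharp up to an absolute factor for all $n$ and $d$.

**#2. Mixed smoothness.** Let the coordinates be independent, with $k$ of them uniform on $[0,1]$ and $l=d-k$ standard normal. Write $z=(z_1,z_2)$ accordingly. The proof of Theorem 4 and a direct calculation give

$$\Delta(z_1,0)\asymp R(f)\min\{1,\|z_1\|_1\},\qquad\Delta(0,z_2)\asymp R(f)\min\{1,\|z_2\|^4\}.$$

The formula $\Delta(z)=16R(f)\,\mathrm E\sin^4(\xi^Tz/2)$ implies $\Delta(y+z)\le8(\Delta(y)+\Delta(z))$. Here $\Delta$ is even in $z_1$ and $z_2$ separately, so $\Delta(2z_1,0)$ and $\Delta(0,2z_2)$ are at most $16\Delta(z)$. Thus (17) applies with

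$$Q(z)=\max(\|z_1\|_1,\|z_2\|^4),\qquad\gamma=k+l/4,\qquad a=(4\pi)^{-l/2}\omega_l\,2^k/k! .$$

Uniformly in $k$, $l$ and $n$, with $0^0=1$,

$$\frac{\mathrm{MISE}_n^*}{R(f)}\asymp\min\Big\{1,\Big(\frac{k^k\,l^{l/2}}n\Big)^{4/(4k+l+4)}\Big\}.$$

For the normal density this has order $\min\{1,d^2n^{-4/(d+4)}\}$.

**#3. Condition (i) cannot be dropped.** Let $d=1$, and let $f$ be proportional to $N_1(x)(1+\cos kx)$. Fix $n$ and let $k\to\infty$. Then $R(f)\to\frac32R(N_1)$. The law of $\xi$ approaches, in total variation, that of $k\sigma+\eta$. Here $\eta$ is $N(0,1/2)$, and $\sigma$ is independent of $\eta$ and equals $0,1,-1$ with probabilities $2/3,1/6,1/6$.

By Lemma 1, a normal kernel with $\mathrm{MISE}_n\le R(f)$ has standard deviation at least $c/n$. Its characteristic function therefore tends to zero near $\pm k$, and

$$\liminf_{k\to\infty}\ \inf_H\mathrm{MISE}_n(N_H)/R(f)\ge1/3 .$$

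Now take $K$ proportional to

$$N_{1/m}(x)\sum_{|j|<m}(1-|j|/m)e^{ijkx}.$$

The sum is the Fejér kernel, so $K\ge0$. The normalizing integral is at least 1, whence $R(K)\le\sup K\le m^{3/2}$. Also $\psi(k\sigma+\eta)\to(1-|\sigma|/m)e^{-\eta^2/(2m)}$, so $\limsup B(K)\le Cm^{-2}$. With $m=\lceil n^{2/7}\rceil$,

$$\limsup_{k\to\infty}\ \mathrm{MISE}_n^*/R(f)\le Cn^{-4/7}.$$

Thus the ratio of the best normal-kernel error to $\mathrm{MISE}_n^*$ is unbounded over smooth univariate densities.

## 5. Conclusions

For log-concave densities, the functional $\varepsilon_n(f)$ gives the order of the best actual MISE over kernels that are probability densities, at every sample size and in every dimension. Up to an absolute factor, optimization over all these kernels reduces to the choice of a bandwidth matrix for any one symmetric log-concave kernel. For the normal kernel, any stationary matrix with sufficiently small relative error will do.

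The constants produced by the proofs are large, and no attempt was made to optimize them. A constant factor in MISE can correspond to a factor exponential in $d$ in the sample size, as in the Corollary. The matrices obtained here depend on $f$; their selection from the data is not treated.
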